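\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{Estimating and detecting a switching delay in the threshold Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A threshold Ornstein-Uhlenbeck process changes regime at the instant it crosses its threshold. We allow the change to come after a delay, and determine how small a delay the data can reveal. When only the drift switches and the path is observed up to time $T$, the maximum likelihood estimator of the delay converges with speed $T^2$, and this is optimal. The limit log-likelihood solves the stochastic heat equation, with the delay as time and the threshold as space. When the volatility switches too and the threshold is known, $N$ discrete observations detect a delay if and only if it is much larger than $N^{-2}$. This boundary lies far below the time lag between observations and does not depend on it. A sign test attains it.
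\end{abstract}

\noindent\textbf{AMS 2020:} primary: 62M05; secondary: 62F12; 62M02; 60J55; 34K50.

\section{Introduction}

Let $W$ be a Brownian motion and let $X$ solve
\begin{equation}\label{eq:sde}
X_t=X_0+\int_0^t\sigma(X_{s-\vt})\vd W_s+\int_0^t\big(b(X_{s-\vt})-a(X_{s-\vt})X_s\big)\vd s,\quad t\ge0,
\end{equation}
from a continuous initial segment $(X_t)_{t\in[-D,0]}$. Here $\vt\in[0,D]$ is a \emph{delay}. The coefficients take two values, separated by a threshold $r$:
\[
(a(x),b(x),\sigma(x))=\begin{cases}(a_+,b_+,\sigma_+)&\text{if }x\ge r,\\ (a_-,b_-,\sigma_-)&\text{if }x<r.\end{cases}
\]
Throughout, $a_\pm>0$ and $\sigma_\pm>0$. For $\vt=0$ this is the threshold Ornstein-Uhlenbeck (OU) process studied by Mazzonetto and Pigato \cite{MP}, which is well posed by \cite{LG}. For $\vt>0$ one solves a linear equation on successive intervals of length $\vt$.

In the interest rate application of \cite{MP}, regime changes stand for policy reactions, and the model takes them to be immediate. We ask whether this can be checked, and how precisely a reaction time can be measured.

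The question is suggested by \cite[Theorem 3]{MP}, where the discretized drift estimator approaches the continuous one only with speed $N^{1/4}$. The discretized likelihood reads the regime slightly late, and the estimator is very sensitive to that lag. A lag in the process itself should therefore be very visible. We prove two results to this effect.

If $\sigma_+=\sigma_-$ and the path is observed up to time $T$, the joint maximum likelihood estimator (MLE) of drift coefficients, threshold and delay has speeds $\sqrt T$, $T$ and $T^2$. The limit log-likelihood of delay and threshold is the solution of the stochastic heat equation started from the classical limit for the threshold alone (Theorem~\ref{th:cont}).

If $\sigma_+\ne\sigma_-$, a continuous record displays the regime through its quadratic variation, so we turn to $N$ discrete observations. The smallest detectable delay is then of order $N^{-2}$, from high frequency on a fixed horizon up to a small fixed time lag (Theorem~\ref{th:disc}).

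\paragraph{Literature review.}
The delay is a standard parameter of threshold autoregressions \cite{Tong}. There it is an integer and is eventually estimated without error \cite{Chan}. The inference results for threshold diffusions that we know of assume $\vt=0$. Drift coefficients are treated in \cite{LP,MP,HZ}. A drift threshold is estimated with speed $T$, and its limit log-likelihood is $B(v)-|v|/2$ with $B$ a two-sided Brownian motion \cite{Kut,SC}. For a volatility threshold, Brutsche and Rohde \cite{BR} obtain speed $N$ in high frequency from the jump of the transition density; see \cite{BHR} for other sampling schemes. Our sign test uses the same jump.

For a delay in a linear drift, K\"uchler and Kutoyants \cite{KK} found speed $T$. Gushchin and K\"uchler \cite{GK} classified the limits for the location of a delay in stationary affine equations. They are fractional Brownian with index $H\in[1/2,1]$, and the speed is $T^{1/(2H)}$ up to a slowly varying factor. Our model gives $H=1/4$, outside this range. Fractional limits also occur for cusps of the drift \cite{DK,Fujii}. Very small lags between two Brownian motions are studied in \cite{Koike}.

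The centered part of our limit field is known in probability, as the stationary pinned string \cite{MT} and as the fluctuation field of the current of independent particles \cite{Harris,Kumar}. We do not know of an earlier occurrence as a likelihood. The passage from the likelihood field to the estimators follows the usual scheme \cite{IH,KP}.

\paragraph{Outline.}
Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:test} derives tests of $\vt=0$. All proofs are in Appendix~\ref{sec:proofs}.

\section{Inference on the delay}\label{sec:main}

We write $L^x_t$ for the symmetric local time of $X$ at $x$, $\Phi$ for the standard normal distribution function, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

\subsection{Maximum likelihood from continuous time observations}\label{sec:cont}

In this section $\sigma_+=\sigma_-=\sigma$. The process is the stationary solution of \eqref{eq:sde} (see Lemma~\ref{lem:erg}), observed on $[-D,T]$. The unknown parameters are
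\[
\beta=(a_+,b_+,a_-,b_-),\qquad \gamma=(\vt,r)\in\mathcal G:=[0,D]\times[r_1,r_2].
\]
Set
\[
I_t(\gamma)=\ind{\{X_{t-\vt}\ge r\}},\qquad
\phi_t(\gamma)=\big(-X_tI_t(\gamma),\ I_t(\gamma),\ -X_t(1-I_t(\gamma)),\ 1-I_t(\gamma)\big)^\top.
\]
Given the initial segment, the log-likelihood is
\[
\Lambda_T(\beta,\gamma)=\frac1{\sigma^2}\int_0^T\beta\cdot\phi_t(\gamma)\vd X_t-\frac1{2\sigma^2}\int_0^T(\beta\cdot\phi_t(\gamma))^2\vd t .
\]
We use its continuous version (Lemma~\ref{lem:unif}). The MLE $(\hat\beta_T,\hat\vt_T,\hat r_T)$ is any measurable maximizer over $\RR^4\times\mathcal G$. One exists with probability tending to one.

The true values are $\beta_0$ and $\gamma_0=(\vt_0,r_0)\in[0,D)\times(r_1,r_2)$. Let $f(x)=(b_+-b_-)-(a_+-a_-)x$ be the gap between the two true drifts. We assume that
\begin{equation}\label{eq:jump}
f\not\equiv0,\qquad\text{and}\qquad f(r_0)\ne0\ \text{ if }\vt_0=0 .
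\end{equation}
The scale of the problem is the constant
\[
\lambda:=\sigma^{-3}\,\EE\int_0^1f(X_{t+\vt_0})^2\vd L^{r_0}_t\in(0,\infty).
\]
For $\vt_0=0$ it equals $f(r_0)^2m(r_0)/\sigma$, where $m$ is the stationary density.

Let $\mathcal H=\RR^2$ if $\vt_0>0$ and $\mathcal H=[0,\infty)\times\RR$ if $\vt_0=0$. For $z=(u,v)$ put
\[
\gamma_T(z)=\Big(\vt_0+\frac{u}{(\lambda T)^2},\ r_0+\frac{\sigma v}{\lambda T}\Big),\qquad \psi(z)=\EE\big|v+W_{|u|}\big| .
\]
Let $Y$ be the continuous Gaussian field on $\RR^2$ with
\begin{equation}\label{eq:Y}
Y(0)=0,\qquad \EE Y(z)=-\tfrac12\psi(z),\qquad \operatorname{Var}\big(Y(z)-Y(z')\big)=\psi(z-z').
\end{equation}
Finally, let $\Gamma=\sigma^{-2}\EE[\phi_0(\gamma_0)\phi_0(\gamma_0)^\top]$ and let $\Xi\sim\mathcal N(0,\Gamma)$ be independent of $Y$.

\begin{theorem}\label{th:cont}
Assume \eqref{eq:jump} and let $T\to\infty$.
\begin{enumerate}[i)]
\item In law, locally uniformly in $(w,z)\in\RR^4\times\mathcal H$,
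\[
\Lambda_T\Big(\beta_0+\frac w{\sqrt T},\gamma_T(z)\Big)-\Lambda_T(\beta_0,\gamma_0)\longrightarrow w\cdot\Xi-\frac12w\cdot\Gamma w+Y(z).
\]
\item On $\{u\ge0\}$, the field $Y$ has the law of the mild solution of
\[
\partial_uY=\tfrac12\partial_v^2Y+\dot{\mathcal W},\qquad Y(0,v)=B(v)-\tfrac12|v|,
\]
where $\dot{\mathcal W}$ is a space-time white noise and $B$ an independent two-sided Brownian motion.
\item Almost surely $Y$ has a unique maximizer $(\hat u,\hat v)$ on $\mathcal H$, and in law
\[
\Big(\sqrt T(\hat\beta_T-\beta_0),\ (\lambda T)^2(\hat\vt_T-\vt_0),\ \frac{\lambda T}\sigma(\hat r_T-r_0)\Big)\longrightarrow(\Gamma^{-1}\Xi,\hat u,\hat v).
\]
\item The speed $T^2$ is optimal, even if $\beta_0$ and $r_0$ are known. For all estimators $\tilde\vt_T$ and all $u>0$,
\[
\liminf_{T\to\infty}\ \max_{\vt\in\{\vt_0,\,\vt_0+u/(\lambda T)^2\}}\PP_\vt\Big((\lambda T)^2|\tilde\vt_T-\vt|\ge\frac u2\Big)\ge\Phi\Big(-\frac12\Big(\frac{2u}\pi\Big)^{1/4}\Big).
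\]
\end{enumerate}
\end{theorem}

\begin{remark}
The section $u=0$ of $Y$ is the limit found in \cite{Kut,SC}. Since $\psi(u,0)=\sqrt{2|u|/\pi}$, the section $v=0$ is a drifted fractional Brownian motion of index $1/4$. The law of $(\hat u,\hat v)$ depends on the model only through $\mathcal H$. Estimating $\gamma$ costs nothing asymptotically in the estimation of $\beta$.
\end{remark}

\begin{remark}[The speed $N^{1/4}$]
On a grid of step $\Delta$, the discretized likelihood reads the regime with a lag that sweeps $[0,\Delta]$. The average of $\psi(u,0)$ over that interval is $4\sqrt\Delta/(3\sqrt{2\pi})$. This is the factor in the asymptotic variance of \cite[Theorem 3]{MP}.
\end{remark}

\subsection{Detection from discrete observations}\label{sec:disc}

Now $\sigma_+$ and $\sigma_-$ may differ, and $r$ is known. The initial segment is deterministic with $X_0=r$, so that the threshold is visited even on a short horizon. We observe $X$ at the times $t_k=k\Delta$, $k=1,\dots,N$, where $\Delta$ may depend on $N$. Let $P^N_\vt$ be the law of the sample. For a window $h>0$ define
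\[
\hat p_N=\frac{\#\{k:\ 0\le X_{t_k}-r\le h\}}{\#\{k:\ |X_{t_k}-r|\le h\}}\quad(0/0:=0),\qquad p_0=\frac{\sigma_-^2}{\sigma_+^2+\sigma_-^2}.
\]

\begin{theorem}\label{th:disc}
There are $\Delta_0>0$ and $C<\infty$, depending only on $a_\pm,b_\pm,\sigma_\pm,r,D$, such that the following holds whenever $1/N\le\Delta\le\Delta_0$.
\begin{enumerate}[i)]
\item For all $\vt\in[0,D]$, we have $\|P^N_\vt-P^N_0\|\le CN\sqrt\vt$.
\end{enumerate}
Let now $N\to\infty$, and let $h=h_N$ satisfy $Nh_N\to\infty$ and $Nh_N^2\to0$.
\begin{enumerate}[i)]
\setcounter{enumi}{1}
\item If $\vt=0$, then $\hat p_N\to p_0$ in probability.
\item If $\vt=\vt_N\in(0,D]$ and $\vt_N/h_N^2\to\infty$, then $\hat p_N\to1/2$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Without delay, the density of $X_t$ jumps at $r$ by the factor $\sigma_-^2/\sigma_+^2$. With a delay, $X_t$ is Gaussian given the past up to $t-\vt$, so the jump is smoothed over a layer of width $\sqrt\vt$. About $N\sqrt\vt$ observations fall in that layer, whatever the time lag. Item i) shows that no other feature of the sample reveals a smaller delay.
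\end{remark}

\section{Testing for delay}\label{sec:test}

We test $H_0:\vt=0$, the model of \cite{MP}, against $\vt>0$. For continuous observations, set
\[
\mathcal R_T=\sup_{\beta,\gamma}\Lambda_T(\beta,\gamma)-\sup_{\beta,r}\Lambda_T(\beta,(0,r)),\qquad
\mathcal R=\sup_{u\ge0,\,v}Y(u,v)-\sup_vY(0,v).
\]

\begin{corollary}\label{cor}
\begin{enumerate}[i)]
\item In the setting of Theorem~\ref{th:cont} with $\vt_0=0$, the statistic $\mathcal R_T$ converges in law to $\mathcal R$, whose law involves no parameter. For every critical value $q$,
\[
\lim_{u\to\infty}\ \liminf_{T\to\infty}\ \PP_{\vt=u/(\lambda T)^2}(\mathcal R_T>q)=1 .
\]
\item In the setting of Theorem~\ref{th:disc}, let $\sigma_+\ne\sigma_-$ and $\vt_N\in(0,D]$. There are tests of $\vt=0$ against $\vt\in[\vt_N,D]$ whose two error probabilities tend to $0$ uniformly if and only if $N^2\vt_N\to\infty$. In that case, for a suitable $h_N$, one can reject when $\hat p_N$ is closer to $1/2$ than to $p_0$.
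\end{enumerate}
\end{corollary}

The second test needs the exact threshold and observations that are not rounded at scale $h_N$. We do not treat an unknown threshold in that setting, nor the limit experiment when $N^2\vt_N$ has a positive finite limit.

\appendix
\section{Proofs}\label{sec:proofs}

The constants $c,C$ may change from line to line. They never depend on $T$, $N$, $\Delta$ or the initial segment. In Sections~\ref{sec:prel} and~\ref{sec:pf2} they do not depend on $\vt$ either. We write $(\cF_t)$ for the filtration. By pathwise uniqueness, the segment process $(X_{t+s})_{s\in[-D,0]}$ is strong Markov.

\subsection{Visits to a level and ergodicity}\label{sec:prel}

\begin{lemma}\label{lem:visits}
Let $X_0=x$, with $x$ and $t$ in fixed bounded sets. For $q\ge1$ and $\eps>0$,
\begin{gather}
\Big\|\sup_{s\le t}|X_s-x|\Big\|_q+\|L^x_t\|_q\le C\sqrt t,\qquad \EE L^x_t\ge c\sqrt t,\label{eq:basic}\\
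\Big\|\int_0^t\ind{\{X\text{ visits }x\text{ during }[s-\eps^2,s]\}}\vd s\Big\|_q\le C\eps\sqrt t .\label{eq:visits}
\end{gather}
\end{lemma}

\begin{proof}
The volatility is bounded above and below, and the drift has linear growth. The Burkholder-Davis-Gundy (BDG) inequalities and Tanaka's formula give the upper bounds in \eqref{eq:basic}, and also $\EE L^x_t\ge c\sqrt t-Ct$. The lower bound follows because $L^x$ is nondecreasing.

For \eqref{eq:visits} we may assume $\eps^2\le t$. Let $\zeta_0=0$, and let $\zeta_{j+1}$ be the first visit to $x$ from time $\zeta_j+\eps^2$ on. With $\nu=\#\{j:\zeta_j\le t\}$, the integral is at most $2\eps^2\nu$. Put $\ell_j=(L^x_{\zeta_j+\eps^2}-L^x_{\zeta_j})\ind{\{\zeta_j\le t\}}$. By \eqref{eq:basic} and the dual form of Doob's inequality,
\[
c\eps\|\nu\|_q\le\Big\|\sum_j\EE[\ell_j\mid\cF_{\zeta_j}]\Big\|_q\le q\Big\|\sum_j\ell_j\Big\|_q\le q\|L^x_{2t}\|_q\le C\sqrt t.\qedhere
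\]
\end{proof}

Since $a_\pm>0$, It\^o's formula gives, for every even $q$,
\begin{equation}\label{eq:lyap}
\EE[X_t^q\mid\cF_0]\le e^{-ct}X_0^q+C .
\end{equation}

\begin{lemma}\label{lem:erg}
Let $\sigma_+=\sigma_-$. The segment process has a unique invariant law $\pi$. Started from $\xi$, its law at time $t$ is within $Ce^{-ct}(1+\xi(0)^2)$ of $\pi$ in total variation, uniformly in $\gamma\in\mathcal G$. The law $\pi$ has full support, and under it $X_0$ has no atom and has all moments.
\end{lemma}

\begin{proof}
We use Harris' theorem in the form of \cite[Theorem 1.5]{HMS}. It requires a Lyapunov inequality, here \eqref{eq:lyap} for $V(\xi)=\xi(0)^2$. It also requires that, on each sublevel set of $V$, the transition laws at some fixed time be pairwise within distance $1-c$. It then gives the first two claims, with constants depending only on those in the hypotheses.

Let $P_\xi$ be the law of $X$ on $[0,2D]$, and let $Q_x$ be the law of $x(1-t/D)^++\sigma W_t$ with $x=\xi(0)$. By Girsanov's theorem these laws are equivalent, and $\mathrm{KL}(Q_x\,|\,P_\xi)\le C(1+x^2)$. Let $A$ be an event that depends on the path on $[D,2D]$. Then $Q_x(A)$ does not depend on $x$, and after passing to the complement we may assume it is at least $1/2$. The entropy bound gives $P_\xi(A)\ge c$ on the sublevel set. Hence $|P_\xi(A)-P_{\xi'}(A)|\le1-c$ there. The last claims follow from the equivalence and \eqref{eq:lyap}.
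\end{proof}

In particular, the stationary segment process is exponentially mixing.

\subsection{Proof of Theorem~\ref{th:cont}}

We extend $X$ to a stationary process indexed by $\RR$. The constant $\lambda$ is finite by Lemma~\ref{lem:visits}. It is positive by \eqref{eq:jump}, since $\EE L_1^{r_0}>0$ and, for $\vt_0>0$, the law of $X_{t+\vt_0}$ given $\cF_t$ has no atom.

Define
\[
\rho(\gamma,\gamma')=|\vt-\vt'|^{1/2}+|r-r'|,\quad n(\gamma)=1+T\rho(\gamma,\gamma_0),\quad J_t(\gamma)=I_t(\gamma)-I_t(\gamma_0).
\]
For a polynomial $g$ and $j\in\{1,2\}$, let
\[
M^g_T(\gamma)=\int_0^Tg(X_t)J_t(\gamma)\vd W_t,\qquad A^{g,j}_T(\gamma)=\int_0^Tg(X_t)J_t(\gamma)^j\vd t .
\]

\begin{lemma}\label{lem:unif}
These fields have continuous versions. For $T\ge1$ and $q\ge2$,
\begin{equation}\label{eq:incr}
\|A^{g,j}_T(\gamma)-A^{g,j}_T(\gamma')\|_q\le CT\rho(\gamma,\gamma'),\qquad
\|M^g_T(\gamma)-M^g_T(\gamma')\|_q\le C\sqrt{T\rho(\gamma,\gamma')}.
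\end{equation}
Moreover, as $T\to\infty$,
\begin{equation}\label{eq:unif}
\sup_{\gamma\in\mathcal G}\frac{|M^g_T(\gamma)|}{n(\gamma)^{3/4}}=O_\PP(1),\qquad
\sup_{\gamma\in\mathcal G}\frac{|A^{g,j}_T(\gamma)-\EE A^{g,j}_T(\gamma)|}{n(\gamma)}=o_\PP(1).
\end{equation}
\end{lemma}

\begin{proof}
If $I_t(\gamma)\ne I_t(\gamma')$, then either $X$ visits $r$ between the times $t-\vt$ and $t-\vt'$, or $X_{t-\vt'}$ lies between $r$ and $r'$. We bound the time spent in the first case by \eqref{eq:visits}. For the second we use the occupation formula and \eqref{eq:basic}. Both are applied from the first visit to the level concerned. With H\"older's inequality for the factor $\sup_{[0,1]}|g(X_t)|$, this gives
\begin{equation}\label{eq:block}
\Big\|\int_0^1|g(X_t)|\,|I_t(\gamma)-I_t(\gamma')|\vd t\Big\|_q\le C\rho(\gamma,\gamma').
\end{equation}
Stationarity, Minkowski's inequality and BDG give \eqref{eq:incr}.

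Let $\bar A$ be the centered version of $A_T^{g,j}$. By \eqref{eq:block}, exponential mixing and Davydov's covariance inequality, its increments have $L^2$ norm at most $C\sqrt T\rho$. Interpolating with the $L^8$ bound in \eqref{eq:incr}, their $L^4$ norm is at most $CT^{5/6}\rho$.

A $\rho$-ball of radius $\delta$ is covered by $C(\delta/\delta')^3$ balls of radius $\delta'\le\delta$. Kolmogorov's chaining, in $L^8$ for $M$ and in $L^4$ for $\bar A$, gives continuity and
\[
\EE\sup_{\rho(\gamma,\gamma_0)\le\delta}|M^g_T(\gamma)|\le C\sqrt{T\delta},\qquad
\EE\sup_{\rho(\gamma,\gamma_0)\le\delta}|\bar A(\gamma)|\le CT^{5/6}\delta .
\]
Now sum over the $O(\log T)$ shells $2^i\le n(\gamma)<2^{i+1}$. The suprema in \eqref{eq:unif} have means at most $C\sum_i2^{-i/4}$ and $O(T^{-1/6}\log T)$.
\end{proof}

\begin{lemma}\label{lem:local}
For $z,z'\in\mathcal H$,
\begin{equation}\label{eq:bracket}
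\frac1{\sigma^2}\int_0^Tf(X_t)^2\big|I_t(\gamma_T(z))-I_t(\gamma_T(z'))\big|\vd t\longrightarrow\psi(z-z')\quad\text{in }L^1.
\end{equation}
Moreover, for all $\gamma\in\mathcal G$,
\begin{equation}\label{eq:curv}
\EE[f(X_0)^2J_0(\gamma)^2]\ge c\,\rho(\gamma,\gamma_0).
\end{equation}
\end{lemma}

\begin{proof}
We begin with an approximation of local time of the type studied in \cite{Jacod}. Assume $u\ge u'$ and set
\[
e_\eps(t)=\big|\ind{\{X_t\ge r_0+\sigma\eps v\}}-\ind{\{X_{t+\eps^2(u-u')}\ge r_0+\sigma\eps v'\}}\big| .
\]
Suppose for a moment that $X=x+\sigma W$. Then $\EE[e_\eps(t)\mid\cF_t]=F((X_t-r_0)/(\sigma\eps))$, where
\[
F(y)=\EE\big|\ind{\{y\ge v\}}-\ind{\{y+W_{u-u'}\ge v'\}}\big|,\qquad\int_\RR F(y)\vd y=\psi(z-z').
\]
The variables $e_\eps(t)-\EE[e_\eps(t)\mid\cF_t]$ have second moment at most $C\eps/\sqrt t$, and they are orthogonal at time distances above $\eps^2(u-u')$. Their integral over $[0,s]$ therefore has second moment $O(\eps^3)$. By the occupation formula,
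\[
\frac1\eps\int_0^se_\eps(t)\vd t\longrightarrow\frac{\psi(z-z')}\sigma L^{r_0}_s\quad\text{in probability as }\eps\to0.
\]
By equivalence of laws, the same holds for our process on every bounded interval. So the measures $\eps^{-1}e_\eps(t)\vd t$ converge vaguely, in probability, to an atomless limit. We may then integrate any continuous process, adapted or not, over a bounded interval.

Write $\gamma^\eps(z)=(\vt_0+\eps^2u,r_0+\sigma\eps v)$. Since $|I_t(\gamma^\eps(z))-I_t(\gamma^\eps(z'))|=e_\eps(t-\vt_0-\eps^2u)$, we obtain
\begin{equation}\label{eq:unit}
\frac1{\sigma^2\eps}\int_0^1f(X_t)^2\big|I_t(\gamma^\eps(z))-I_t(\gamma^\eps(z'))\big|\vd t\longrightarrow\frac{\psi(z-z')}{\sigma^3}\int_0^1f(X_t)^2\vd L^{r_0}_{t-\vt_0}.
\end{equation}
The convergence holds in $L^1$ by \eqref{eq:block}, and the limit has mean $\lambda\psi(z-z')$. By stationarity, the $L^1$ error is the same on every unit interval. Take $\eps=1/(\lambda T)$, average over the unit intervals of $[0,T]$, and apply the ergodic theorem to the right side. This proves \eqref{eq:bracket}.

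The functions $z\mapsto\eps^{-1}\EE[f(X_0)^2J_0(\gamma^\eps(z))^2]$ are equicontinuous by \eqref{eq:block}. By \eqref{eq:unit} they converge to $\sigma^2\lambda\psi(z)$, hence uniformly on $\{z\in\mathcal H:|u|^{1/2}+\sigma|v|=1\}$. This gives \eqref{eq:curv} near $\gamma_0$. Elsewhere, the left side of \eqref{eq:curv} is continuous, and it is positive because $\pi$ has full support.
\end{proof}

Set
\[
Q_T(\gamma)=\int_0^T\phi_t(\gamma)\phi_t(\gamma)^\top\vd t,\qquad
S_T(\gamma)=\int_0^T\phi_t(\gamma)\big(\vd W_t-\sigma^{-1}f(X_t)J_t(\gamma)\vd t\big).
\]
Since $\beta\cdot\phi_t(\gamma)-\beta_0\cdot\phi_t(\gamma_0)=(\beta-\beta_0)\cdot\phi_t(\gamma)+f(X_t)J_t(\gamma)$, we have
\begin{equation}\label{eq:dec}
\begin{split}
\Lambda_T(\beta,\gamma)-\Lambda_T(\beta_0,\gamma_0)={}&\frac{M^f_T(\gamma)}\sigma-\frac{A^{f^2,2}_T(\gamma)}{2\sigma^2}\\
&+\frac{(\beta-\beta_0)\cdot S_T(\gamma)}\sigma-\frac{(\beta-\beta_0)\cdot Q_T(\gamma)(\beta-\beta_0)}{2\sigma^2}.
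\end{split}
\end{equation}
Note that $I_t(\gamma)J_t(\gamma)=(J_t(\gamma)^2+J_t(\gamma))/2$. So the entries of $S_T(\gamma)-S_T(\gamma_0)$ and $Q_T(\gamma)-Q_T(\gamma_0)$ are linear combinations of the fields of Lemma~\ref{lem:unif}. Uniformly in $\gamma$,
\begin{equation}\label{eq:SQ}
|S_T(\gamma)-S_T(\gamma_0)|+|Q_T(\gamma)-Q_T(\gamma_0)|\le O_\PP(1)\,n(\gamma).
\end{equation}
Also, $Q_T(\gamma)/T$ converges uniformly in probability to $\EE[\phi_0(\gamma)\phi_0(\gamma)^\top]$. This matrix is continuous in $\gamma$, and positive definite by Lemma~\ref{lem:erg}.

\begin{proof}[Proof of Item i)]
By \eqref{eq:bracket} and polarization, the brackets of the stochastic integrals $\sigma^{-1}M^f_T(\gamma_T(z))$ converge to the covariances of $Y$. The bracket of $S_T(\gamma_0)/(\sigma\sqrt T)$ converges to $\Gamma$. The cross brackets are $O_\PP(T^{-1/2})$ by \eqref{eq:block}. The martingale central limit theorem gives joint finite-dimensional convergence to $(Y-\EE Y,\Xi)$, and \eqref{eq:incr} gives tightness. Likewise $\sigma^{-2}A^{f^2,2}_T(\gamma_T(z))\to\psi(z)$ locally uniformly. We conclude by \eqref{eq:dec} and \eqref{eq:SQ}.
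\end{proof}

\begin{proof}[Proof of Item ii)]
The mild solution is Gaussian. Its mean is the heat evolution of $-|v|/2$, which is $-\psi/2$. Let $0\le u'\le u$ and $y=v-v'$. By Plancherel's identity, the initial condition and the noise contribute to the variance of the increment the amounts
\begin{gather*}
\int_\RR\Big(e^{-k^2u}+e^{-k^2u'}-2e^{-k^2(u+u')/2}\cos ky\Big)\frac{\vd k}{2\pi k^2},\\
\int_\RR\Big(2-e^{-k^2u}-e^{-k^2u'}-2\big(e^{-k^2(u-u')/2}-e^{-k^2(u+u')/2}\big)\cos ky\Big)\frac{\vd k}{2\pi k^2}.
\end{gather*}
Their sum is $\int_\RR\big(1-\EE\cos k(y+W_{u-u'})\big)\frac{\vd k}{\pi k^2}=\psi(z-z')$.
\end{proof}

\begin{proof}[Proof of Item iii)]
For fixed $\gamma$, the second line of \eqref{eq:dec} is maximal at $\beta-\beta_0=\sigma Q_T(\gamma)^{-1}S_T(\gamma)$, with value
\[
\Pi_T(\gamma)=\tfrac12S_T(\gamma)\cdot Q_T(\gamma)^{-1}S_T(\gamma).
\]
So the MLE exists with probability tending to one, and $\hat\beta_T=O_\PP(1)$.

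\emph{Step 1 (consistency).} After division by $T$, \eqref{eq:dec} converges uniformly on compact sets to the continuous function
\[
-\frac1{2\sigma^2}\EE\big(\beta\cdot\phi_0(\gamma)-\beta_0\cdot\phi_0(\gamma_0)\big)^2 .
\]
Suppose that it vanishes at $(\beta,\gamma)$. The events $\{I_0(\gamma)=I_0(\gamma_0)=i\}$, $i=0,1$, have positive probability, and $X_0$ has no atom. Hence $\beta=\beta_0$, and then $\gamma=\gamma_0$ by \eqref{eq:curv}. Thus $\hat\gamma_T=(\hat\vt_T,\hat r_T)$ is consistent, that is, $\hat n:=n(\hat\gamma_T)=o_\PP(T)$.

\emph{Step 2 (speed).} By \eqref{eq:SQ} and $S_T(\gamma_0)=O_\PP(\sqrt T)$,
\[
|\Pi_T(\hat\gamma_T)-\Pi_T(\gamma_0)|\le O_\PP(1)\big(\hat n/\sqrt T+\hat n^2/T\big)=o_\PP(1)\,\hat n .
\]
Compare the profile likelihoods at $\hat\gamma_T$ and $\gamma_0$. By \eqref{eq:unif} and \eqref{eq:curv},
\[
0\le O_\PP(1)\,\hat n^{3/4}-c(\hat n-1)+o_\PP(1)\,\hat n .
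\]
So $\hat n=O_\PP(1)$. By \eqref{eq:SQ}, also $\sqrt T(\hat\beta_T-\beta_0)=O_\PP(1)$.

\emph{Step 3 (limit law).} The function $\psi(z)$ is comparable to $|u|^{1/2}+|v|$. The chaining in Lemma~\ref{lem:unif} shows that $|Y-\EE Y|/(1+\psi)^{3/4}$ is almost surely bounded, so $Y\to-\infty$ at infinity. A continuous Gaussian field whose increments between distinct points have positive variance almost surely has at most one maximizer \cite[Lemma 2.6]{KP}. The claim follows from Item i), Step 2 and the argmax continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Item iv)]
Start the equations with parameters $\gamma$ and $\gamma_0$ from $\pi_{\gamma_0}$, and run them for a time $t\ge1$. Lemma~\ref{lem:erg}, Pinsker's inequality and \eqref{eq:block} give
\[
\|\pi_\gamma-\pi_{\gamma_0}\|\le Ce^{-ct}+C\sqrt{t\rho(\gamma,\gamma_0)} .
\]
So $\|\pi_\gamma-\pi_{\gamma_0}\|\to0$ as $\gamma\to\gamma_0$, and we may give both hypotheses the initial law $\pi_{\gamma_0}$. By Item i), their log-likelihood ratio converges to $\mathcal N(-s/2,s)$ with $s=\sqrt{2u/\pi}$. The smallest sum of the two errors of a test therefore tends to $2\Phi(-\sqrt s/2)$. Apply this to the test that selects the hypothesis nearest to $\tilde\vt_T$.
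\end{proof}

\subsection{Proof of Theorem~\ref{th:disc}}\label{sec:pf2}

After a translation, $r=0$. Put $\eps=\sqrt\vt$ and
\[
\cZ_s=\{X\text{ has a zero in }[s-\vt,s]\},\qquad \kappa_s=\frac{\sigma(X_{s-\vt})^2}{\sigma(X_s)^2}-1 .
\]
Outside $\cZ_s$, the coefficients at time $s$ are those of the equation without delay, and the future depends on the current segment only through $X_s$. In particular $|\kappa_s|\le C\ind{\cZ_s}$.

We first need small ball estimates that are uniform in $\vt$. We use the function
\[
G_\tau(x)=\tau^{-1/2}\exp\Big(-\frac{x^2}{2\sigma(x)^2\tau}\Big).
\]
It is $C^1$ in $x$, with bounded second derivative, and $\partial_\tau G=\frac12\sigma(x)^2\partial_x^2G$ for $x\ne0$.

\begin{lemma}\label{lem:ball}
There is $t_*\in(0,1]$ such that, for all $\vt\in[0,D]$, all initial segments and all $t,h,\tau>0$,
\begin{equation}\label{eq:upper}
\frac{\PP(|X_t|\le h)}h+\EE G_\tau(X_t)+\frac{\PP(X\text{ has a zero in }[t-\tau,t])}{\sqrt\tau}\le\frac C{\sqrt{t\wedge t_*}} .
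\end{equation}
If $X_0=0$ and $t\le t_*$, then also
\begin{equation}\label{eq:lower}
\PP(|X_t|\le h)\ge c\,\big(1\wedge h/\sqrt t\big).
\end{equation}
\end{lemma}

\begin{proof}
Conditioning at the first zero and using \eqref{eq:basic}, we get for $\tau\le1$
\begin{equation}\label{eq:zero}
\PP\big(X\text{ has a zero in }[(t-2\tau)^+,t]\big)\le C\sqrt\tau\,\EE G_\tau(X_t).
\end{equation}

\emph{Step 1 (scales above $\eps$).} We show that, for a large constant $K$ and a small $t_*$,
\begin{equation}\label{eq:G}
\sqrt{t+\tau}\;\EE G_\tau(X_t)\le2\qquad\text{if }t\le t_*,\ \tau>0,\ \tau\ge K\vt,
\end{equation}
and that the left side is at least $1/2$ if moreover $X_0=0$ and $\tau\le t_*$.

For $\tau\ge t_*$ the left side is at most $\sqrt2$. Fix an initial segment and $\tau_0>0$ with $K\vt\le\tau_0\le t_*$. Put
\[
M=1\vee\sup\big\{\sqrt{t+\tau}\,\EE G_\tau(X_t):\ t\le t_*,\ \tau\ge\tau_0\big\}<\infty .
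\]
For $\tau\le2$ we have $|\partial_\tau G_\tau|\le C\tau^{-3/2}$ and $(1+|x|)|\partial_xG_\tau|\le C\tau^{-1/2}G_{2\tau}$. Let $t\le t_*$ and $\tau_0\le\tau\le t_*$. It\^o's formula for $G_{\tau+t-s}(X_s)$ gives
\begin{equation}\label{eq:duh}
|\EE G_\tau(X_t)-G_{t+\tau}(X_0)|\le C\int_0^t\frac{\EE G_{2(\tau+t-s)}(X_s)}{(\tau+t-s)^{1/2}}\vd s+C\int_0^t\frac{\PP(\cZ_s)}{(\tau+t-s)^{3/2}}\vd s .
\end{equation}
The first integral is at most $2M\sqrt{t_*}/\sqrt{t+\tau}$. In the second, the times $s<\vt$ contribute at most $C\vt(t+\tau)^{-3/2}\le CK^{-1}/\sqrt{t+\tau}$.

For the other times we gain a small factor by averaging over blocks of length $\tau_0$. Let $s'\le t$, and apply \eqref{eq:visits} from the first zero in $[(s'-2\tau_0)^+,s']$. With \eqref{eq:zero},
\[
\int_{s'-\tau_0}^{s'}\ind{\{s\ge\vt\}}\PP(\cZ_s)\vd s\le C\eps\tau_0\,\EE G_{\tau_0}(X_{s'})\le\frac{C\eps\tau_0M}{\sqrt{s'+\tau_0}} .
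\]
The kernel $(\tau+t-s)^{-3/2}$ varies by a bounded factor on each block. Summing over $s'=t,t-\tau_0,\dots$, these times contribute at most
\[
C\eps M\int_{-\tau_0}^t\frac{\vd s}{(\tau+t-s)^{3/2}(s+\tau_0)^{1/2}}\le\frac{C\eps M}{\sqrt{\tau(t+\tau)}}\le\frac{CM}{\sqrt{K(t+\tau)}} .
\]
We can therefore choose $K\ge1$ and $t_*$ so that \eqref{eq:duh} is at most $M/(4\sqrt{t+\tau})$. Then $M\le\max(\sqrt2,1+M/4)$, so $M\le2$. Both claims follow.

Choose $A$ so that $G_\tau(x)\le G_{2\tau}(x)/8$ for $|x|>A\sqrt\tau$. If $X_0=0$, the two claims give
\begin{equation}\label{eq:A}
\PP(|X_t|\le A\sqrt\tau)\ge\tfrac14\sqrt{\tau/(t+\tau)}\qquad\text{if }t\le t_*,\ \tau>0,\ \tau\ge K\vt .
\end{equation}
For $\tau>t_*$ this follows instead from Chebyshev's inequality, after enlarging $A$.

\emph{Step 2 (scales below $\eps$).} Let $0<\tau\le\vt\wedge t\wedge1$. Given $\cF_{t-\tau}$, the regimes on $[t-\tau,t]$ are known. So $X_t$ is conditionally Gaussian, with variance in $[c\tau,C\tau]$ and mean $\alpha X_{t-\tau}+O(\tau)$, where $\alpha\in[c,1]$. For any fixed $A'$, its conditional density $p$ satisfies on $\{|y|\le A'\sqrt\tau\}$
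\begin{equation}\label{eq:gauss}
p+\sqrt\tau\,|p'|\le CG_{K'\tau}(X_{t-\tau}),\qquad p\ge c\,\tau^{-1/2}\ind{\{|X_{t-\tau}|\le A'\sqrt\tau\}},
\end{equation}
for a constant $K'\ge K$.

\emph{Step 3 (conclusion).} Let $t\le t_*$. We prove the two bounds on $\PP(|X_t|\le h)$. If $t\le\vt$, then $X_t$ is Gaussian and they are clear. If $h\ge A\sqrt{K\vt}$, use \eqref{eq:G} and \eqref{eq:A} with $\tau=h^2/A^2$. In the remaining case, use \eqref{eq:gauss} with $\tau=\vt$, and then \eqref{eq:G} and \eqref{eq:A} at time $t-\vt$.

The upper bound extends to $t>t_*$ by the Markov property. Integrating it over the level sets of $G_\tau$ bounds $\EE G_\tau(X_t)$ for every $\tau$. The last term of \eqref{eq:upper} is then bounded by \eqref{eq:zero}, the case $\tau\ge t\wedge t_*$ being trivial.
\end{proof}

Let $(P_t)$ be the semigroup of the process without delay. Its stationary density $m$ is proportional to $\sigma(x)^{-2}\exp\big((2b(x)x-a(x)x^2)/\sigma(x)^2\big)$. As for every regular one-dimensional diffusion, $P_t$ has a continuous symmetric kernel with respect to $m(x)\vd x$.

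\begin{lemma}\label{lem:reg}
Let $|\varphi|\le1$ and $U(t,x)=P_t\varphi(x)$. For $t\le1$ and $j,k\in\{0,1\}$,
\[
|\partial_t^k\partial_x^jU(t,x)|\le C\big((1+|x|)/\sqrt t\big)^{2k+j}.
\]
\end{lemma}

\begin{proof}
This is the usual interior estimate. Let $\omega=\sigma^2m/2$, which is continuous. By the spectral theorem, each $U_k=\partial_t^kU$ solves $m\,\partial_tU_k=\partial_x(\omega\,\partial_xU_k)$. Put $R=\sqrt t/(2+2|x|)$. On $[x-R,x+R]$, the functions $m/m(x)$ and $\omega/m(x)$ are bounded above and below. Divide the equation by $m(x)$ and rescale $[t-R^2,t+R^2]\times[x-R,x+R]$ to unit size.

Test the equation against $U_k\chi^2$ and $U_{k+1}\chi^2$, with $\chi$ a cutoff. This bounds the $L^2$ norms of $\partial_xU_k$ and then of $U_{k+1}$, on smaller rectangles, by that of $U_k$. Since $|U|\le1$, all these norms are bounded. Now use the Sobolev inequality
\[
\sup|F|\le C\big(\|F\|_2+\|\partial_tF\|_2+\|\partial_xF\|_2+\|\partial_t\partial_xF\|_2\big)
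\]
for $F=U_k$ and for $F=\omega\,\partial_xU_k$, whose space derivative is $mU_{k+1}$. Scaling back gives the claim.
\end{proof}

The next lemma is the key to Item i). A direct comparison of generators loses a logarithm, which we remove by using the resulting bound a second time.

\begin{lemma}\label{lem:step}
For every initial segment with $X_0=0$ and every $t\le t_*$,
\[
\|\PP(X_t\in\cdot)-P_t(0,\cdot)\|\le C\eps/\sqrt t .
\]
\end{lemma}

\begin{proof}
Let $\eta=\eps/\sqrt t$. We may assume $0<8\vt\le t$. Let $|\varphi|\le1$ and $U(s,\cdot)=P_s\varphi$.

\emph{Step 1 (reduction).} From time $t-\vt$, run the equation without delay with the same noise. It agrees with $X$ up to time $t$ outside $\cZ_{t-\vt}\cup\cZ_t$. By \eqref{eq:upper},
\[
|\EE\varphi(X_t)-\EE U(\vt,X_{t-\vt})|\le C\eta .
\]
For positive times, $U$ is $C^1$ in space with locally bounded second derivative. It\^o's formula gives
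\[
\EE U(\vt,X_{t-\vt})-U(t,0)=\int_0^{t-\vt}\EE\big[\kappa_s\,\partial_tU(t-s,X_s)+\kappa'_s\,\partial_xU(t-s,X_s)\big]\vd s .
\]
Here $\kappa'_s$ is the delayed drift minus $(1+\kappa_s)$ times the undelayed drift, so $|\kappa'_s|\le C(1+|X_s|)\ind{\cZ_s}$.

Conditioning at the first zero in $[(s-\vt)^+,s]$ gives $\EE[|X_s|^q;\cZ_s]\le C\eps^{q+1}/\sqrt s$ for every integer $q\ge0$. By Lemma~\ref{lem:reg}, the term with $\kappa'$ contributes at most $C\eps$. Replacing $X_s$ by $0$ in $\partial_tU$ costs at most
\[
C\eps^2\int_0^{t-\vt}s^{-1/2}(t-s)^{-3/2}\vd s\le C\eta .
\]
With $k(s)=\EE\kappa_s$, we have shown that
\begin{equation}\label{eq:main}
\EE\varphi(X_t)-P_t\varphi(0)=\int_0^{t-\vt}k(s)\,\partial_tU(t-s,0)\vd s+O(\eta).
\end{equation}

\emph{Step 2 (a rough bound).} We have $|k(s)|\le C\eps/\sqrt s$ and $|\partial_tU(t-s,0)|\le C/(t-s)$. So the integral over $[0,t/2]$ is $O(\eta)$, and the whole integral is $O(\eta\log(e/\eta))$. In particular,
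\begin{equation}\label{eq:rough}
\|\PP(X_s\in\cdot)-P_s(0,\cdot)\|\le C(\eps/\sqrt s)^{1/2}\qquad\text{for all }s\le t_* .
\end{equation}

\emph{Step 3 (cancellation).} Let $k_\xi$ be the mean of $\kappa_{t/4}$ for the initial segment $\xi$. By \eqref{eq:upper}, $|k_\xi|\le C\eta$ for every $\xi$. Let $\bar k(x)$ be its value for the constant segment $x$. If $\xi$ has no zero in $[-\vt,0]$, then $k_\xi=\bar k(\xi(0))$.

Let $s\in[t/2,t]$. The Markov property at time $s-t/4$, \eqref{eq:upper} and \eqref{eq:rough} give
\[
k(s)=\EE\bar k(X_{s-t/4})+O(\eta^2)=\tilde k(s)+O(\eta^{3/2}),\qquad\tilde k(s):=P_{s-t/4}\bar k(0).
\]
The error contributes $O(\eta^{3/2}\log(e/\eta))=O(\eta)$ to \eqref{eq:main}. By Lemma~\ref{lem:reg}, $|\tilde k|\le C\eta$ and $|\tilde k'|\le C\eta/t$. Since $|U|\le1$, an integration by parts gives
\[
\int_{t/2}^{t-\vt}\tilde k(s)\,\partial_tU(t-s,0)\vd s=O(\eta).\qedhere
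\]
\end{proof}

We take $\Delta_0\le t_*$. Since $T:=N\Delta\ge1$,
\begin{equation}\label{eq:sum}
\sum_{k=1}^N(t_k\wedge t_*)^{-1/2}\le CN .
\end{equation}

\begin{proof}[Proof of Item i)]
Under $P^N_0$ the sample is a Markov chain. Replacing the transitions one at a time and using convexity,
\[
\|P^N_\vt-P^N_0\|\le\sum_{k=0}^{N-1}d_k,\qquad d_k=\EE\big\|\PP(X_{t_{k+1}}\in\cdot\mid\cF_{t_k})-P_\Delta(X_{t_k},\cdot)\big\| .
\]
By Lemma~\ref{lem:step}, $d_0\le C\eps/\sqrt\Delta\le CN\eps$. Let $k\ge1$, and let $t_k+\zeta$ be the first zero after $t_k$. Outside $\cZ_{t_k}$, the two dynamics agree until that time. Applying Lemma~\ref{lem:step} from there,
\begin{equation}\label{eq:dk}
d_k\le\PP(\cZ_{t_k})+\frac{C\eps}{\sqrt\Delta}\PP\Big(\zeta\le\frac\Delta2\Big)+C\eps\,\EE\Big[(\Delta-\zeta)^{-1/2};\ \frac\Delta2<\zeta<\Delta,\ \cZ_{t_k}^c\Big].
\end{equation}
The first two terms are at most $C\eps/\sqrt{t_k\wedge t_*}$ by \eqref{eq:upper}.

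In the third term, $\zeta$ is the hitting time of $0$ for an ordinary OU process started at $x=X_{t_k}$, with drift $\mu(y)=b_\pm-a_\pm y$. On $\{\zeta\le1\}$, its Girsanov density at time $\zeta$ with respect to $x+\sigma_\pm W$ is
\[
\exp\Big(\sigma_\pm^{-2}\int_x^0\mu(y)\vd y-\frac12\int_0^\zeta(\mu'+\sigma_\pm^{-2}\mu^2)(X_{t_k+s})\vd s\Big)\le e^{C(1+x^2)} .
\]
So, if $\Delta_0$ is small enough, the density of $\zeta$ at $s\in[\Delta/2,\Delta]$ is at most
\[
C|x|s^{-3/2}\exp\Big(Cx^2-\frac{x^2}{2\sigma(x)^2s}\Big)\le C\Delta^{-1/2}G_{2\Delta}(x).
\]
The third term is then at most $C\eps\,\EE G_{2\Delta}(X_{t_k})\le C\eps/\sqrt{t_k\wedge t_*}$. We conclude by \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Items ii) and iii)]
Let $p_*=p_0$ in Item ii) and $p_*=1/2$ in Item iii). Put $\chi=\ind{[0,h]}-p_*\ind{[-h,h]}$, and let $n_h$ be the denominator of $\hat p_N$. If $n_h>0$, then $\hat p_N-p_*=n_h^{-1}\sum_k\chi(X_{t_k})$. Note that $h^2/\Delta\le Nh^2\to0$. Also $\EE n_h\le CNh$, by \eqref{eq:upper} and \eqref{eq:sum}.

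\emph{Step 1: $\sum_k\chi(X_{t_k})=o_\PP(Nh)$.} Take $\tau=\Delta/2$ in Item ii) and $\tau=\vt\wedge(\Delta/2)$ in Item iii). In both cases $h/\sqrt\tau\to0$. The variables $\chi(X_{t_k})-\EE[\chi(X_{t_k})\mid\cF_{t_k-\tau}]$ are orthogonal, so their sum is $O_\PP(\sqrt{Nh})$. By \eqref{eq:sum}, it remains to show that
\begin{equation}\label{eq:comp}
\EE\big|\EE[\chi(X_{t_k})\mid\cF_{t_k-\tau}]\big|\le\frac{Ch^2}{\sqrt\tau\,\sqrt{t_k\wedge t_*}} .
\end{equation}
In Item iii), $\chi$ has Lebesgue integral zero. So \eqref{eq:comp} follows from the bound on $p'$ in \eqref{eq:gauss} and from \eqref{eq:upper}.

In Item ii), the choice of $p_0$ gives $\int\chi m=O(h^2)$. By symmetry and Lemma~\ref{lem:reg},
\[
\int|P_\tau\chi|\,m=\sup_{|\varphi|\le1}\int\chi\,(P_\tau\varphi)\,m\le Ch^2/\sqrt\tau .
\]
Letting the window shrink to $0$ in \eqref{eq:upper} shows that the kernel of $P_s$ at $(x,0)$ is at most $C/\sqrt{s\wedge t_*}$, for all $x$. By symmetry, $X_s$ has density at most $Cm/\sqrt{s\wedge t_*}$. This gives \eqref{eq:comp}.

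\emph{Step 2: $\PP(L^0_T\le\delta T)\to0$ as $\delta\to0$, uniformly in $T\ge1$ and $\vt$.} In both regimes the drift times $\operatorname{sgn}(x)$ is bounded above. So for $A_1$ large, and then $A_2$ large, both OU generators applied to $F(x)=A_2e^{-A_1|x|}-x^2$ are at least $1$ for $x\ne0$. Since $F\le F(0)$, the It\^o-Tanaka formula shows that $A_1A_2L^0_T$ is at least $T$ plus a martingale. Its variance is at most $CT$ by \eqref{eq:lyap}. Hence $\PP(L^0_T\le cT)\le C/T$, which handles large $T$.

For bounded $T$, Tanaka's formula gives, for $t\le1$,
\[
L^0_1\ge\sup_{s\le t}\Big(-\int_0^s\operatorname{sgn}(X)\vd X\Big).
\]
The martingale part has bracket at least $ct$ at time $t$, and the drift part has mean total variation at most $Ct$. Thus $\PP(L^0_1\le t^{3/4})\le Ct^{1/4}$, which completes the step.

\emph{Step 3: $n_h/(Nh)$ is bounded away from $0$ in probability.} Let $\zeta_k$ be the first zero in $[t_{k-1},t_k]$, or $t_k$ if there is none. Let $Z$ be the number of these intervals that contain a zero. Center each $\ind{\{|X_{t_k}|\le h\}}$ given $\cF_{\zeta_k}$. By orthogonality and \eqref{eq:lower},
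\[
\frac{n_h}{Nh}\ge c\,\frac{Z\sqrt\Delta}T-O_\PP\big((Nh)^{-1/2}\big).
\]
By \eqref{eq:basic}, the local time gathered in the first $j$ intervals that contain a zero has mean at most $Cj\sqrt\Delta$. Markov's inequality with $j=\lfloor\delta^2T/\sqrt\Delta\rfloor$ gives
\[
\PP(Z\sqrt\Delta\le\delta^2T)\le\PP(L^0_T\le\delta T)+C\delta .
\]
With Step 2, this proves Step 3. Steps 1 and 3 give $\hat p_N\to p_*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}[Proof of Item i)]
Steps 1 and 2 in the proof of Theorem~\ref{th:cont}.iii) apply unchanged to the MLE restricted to $\vt=0$. Both maximizers are thus tight in the local coordinates, and Theorem~\ref{th:cont}.i) gives $\mathcal R_T\to\mathcal R$.

Let $z_1=(u,0)$. As in the proof of Theorem~\ref{th:cont}.iv), the initial law plays no role. By Le Cam's third lemma, under $\gamma_T(z_1)$ the limit field has the covariance of $Y$ and the mean $\frac12\psi(z_1)-\frac12\psi(z-z_1)$. Up to an additive random constant, it is distributed as $Y(\cdot-z_1)$. The limit of $\mathcal R_T$ is therefore stochastically larger than $-\sup_vY(-u,v)$. This tends to $+\infty$ with $u$, because $Y\to-\infty$ at infinity.
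\end{proof}

\begin{proof}[Proof of Item ii)]
Suppose that $N^2\vt_N\to\infty$. Choose $h_N$ with $Nh_N\to\infty$ and $h_N^2=o(\vt_N\wedge N^{-1})$. We have $p_0\ne1/2$, and Theorem~\ref{th:disc}.iii) applies to every sequence of delays in $[\vt_N,D]$. So the stated test is uniformly consistent.

Conversely, suppose that $N^2\vt_N$ is bounded along a subsequence. Theorem~\ref{th:disc}.i) settles the matter if the bound is small. In general we use the one-step bounds again. Along the subsequence $\sum_kd_k\le C$, and we must show that $\|P^N_{\vt_N}-P^N_0\|$ stays away from $1$.

Let $\mathfrak p_k$ be the conditional density of $X_{t_{k+1}}$ given the earlier observations under $P^N_{\vt_N}$. Let $\mathfrak q_k$ be the density of $P_\Delta(X_{t_k},\cdot)$, and $\delta_k$ the total variation distance between the two. By convexity, $\EE\sum_k\delta_k\le C$ under $P^N_{\vt_N}$. We claim that, for large $N$,
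\begin{equation}\label{eq:dom}
\mathfrak p_k\le C\mathfrak q_k+\mathfrak e_k,\qquad\text{with }\mathfrak e_k\ge0\text{ and }\EE\sum_k\int\mathfrak e_k\le\frac18 .
\end{equation}

Assume \eqref{eq:dom} for the moment, with $C\ge1$. Let $\ell_k=\log(\mathfrak p_k/\mathfrak q_k)$, evaluated at $X_{t_{k+1}}$. On $\{\mathfrak p_k>2C\mathfrak q_k\}$ we have $\mathfrak p_k\le2\mathfrak e_k$. So with probability at least $3/4$, all $\ell_k$ are at most $\log(2C)$. On that range $\ell_k^+\le C'(1-e^{-\ell_k})^+$, and $(1-e^{-\ell_k})^+$ has conditional mean $\delta_k$. By Markov's inequality, $\sum_k\ell_k\le C''$ with $P^N_{\vt_N}$-probability at least $1/2$. This gives $\|P^N_{\vt_N}-P^N_0\|\le1-e^{-C''}/2$, as required.

It remains to prove \eqref{eq:dom}. We use a localized form of Lemma~\ref{lem:step}. Let $X_0=0$, $8\vt\le t\le t_*$ and $\eta=\eps/\sqrt t$. For $H\ge1$, let $\varphi$ be the indicator of a set of Lebesgue measure at most $H\eps$ that lies outside $[-H^3\eps,H^3\eps]$. We show that
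\begin{equation}\label{eq:loc}
\EE\varphi(X_t)\le P_t\varphi(0)+\eta\,o(1),
\end{equation}
where $o(1)$ vanishes, uniformly in $\varphi$, $t$ and the segment, as $\eta\to0$ and then $H\to\infty$.

For $|x|\le H\eps$ and $\vt/2\le s\le2$, we have $U(s,x)\le Cs/(H^6\eps^2)$ by \eqref{eq:basic}. The driftless process has transition density at most $C/\sqrt s$ (see the explicit formula in \cite{MP}). So Girsanov's theorem and H\"older's inequality give $U(s,x)\le C(H\eps/\sqrt s)^{c}$ for some $c>0$. The minimum of these two bounds has supremum and $\mathrm ds/s$-integral that are $o(1)$.

The proof of Lemma~\ref{lem:reg} is local. It therefore gives the same gain for $s\,|\partial_tU(s,0)|$, because both bounds also hold for $|x|\le\sqrt s$. So the integral in \eqref{eq:main} is $\eta\,o(1)$. For the same reason the derivatives of $U$ at $(s,x)$, in units of $\eps$, are $o(1)$ for bounded $s/\vt\ge1$ and $x/\eps$. By dominated convergence, the two other terms from It\^o's formula in Step 1 of Lemma~\ref{lem:step} are $\eta\,o(1)$. For the term with $\kappa'$, the times $s$ of order $t$ are covered by the second bound on $U$. Finally, the error from the last interval of length $\vt$ is at most $\PP(\cZ_{t-\vt}\cup\cZ_t,\ |X_t|>H^3\eps)=\eta\,o(1)$. This proves \eqref{eq:loc}.

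Let $\mathfrak p$ and $\mathfrak q$ be the densities of $X_t$ and $P_t(0,\cdot)$. Fix $H'$ large. On $[-H'\sqrt t,H'\sqrt t]$ we have $\mathfrak q\ge c_{H'}/\sqrt t$, by the local lower Gaussian bound for uniformly parabolic equations \cite{Aronson}. We bound the integral of $(\mathfrak p-C\mathfrak q)^+$ on three regions.
\begin{itemize}
\item On $[-H^3\eps,H^3\eps]$, \eqref{eq:gauss} and \eqref{eq:upper} give $\mathfrak p\le C_H/\sqrt t$. So the integral vanishes for $C$ large and $\eta$ small.
\item For $H^3\eps<|y|\le H'\sqrt t$, the set $\{\mathfrak p>2\mathfrak q\}$ has measure at most $C\eps/c_{H'}$ by Lemma~\ref{lem:step}. For $H$ large, \eqref{eq:loc} bounds the integral by $\eta\,o(1)$.
\item For $\varphi$ supported in $\{|y|>H'\sqrt t\}$, \eqref{eq:basic} gives $|U(s,x)|\le C(s+x^2)/(H'^2t)$. Step 1 of Lemma~\ref{lem:step} and \eqref{eq:main} then bound the integral by $C\eta/H'^2$.
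\end{itemize}
Hence for every $\delta>0$ there are $C_\delta$ and $\eta_\delta>0$ such that $\int(\mathfrak p-C_\delta\mathfrak q)^+\le\delta\eta$ whenever $\eta\le\eta_\delta$.

We now repeat the proof of Theorem~\ref{th:disc}.i) for the jointly convex functional $\int(\mathfrak p-C_\delta\mathfrak q)^+$, with $C_\delta\ge2$. Outside $\cZ_{t_k}$, the first zeros that leave a time at least $\vt/\eta_\delta^2$ contribute at most $C\delta N\eps$ in total. The later ones contribute $o(N\eps)$, by the bound on the density of $\zeta$ and because $\vt/\Delta\to0$.

On $\cZ_{t_k}$, with $k\ge1$, the position $X_{t_k}$ is of order $\eps$ in the sense of conditional moments. So both dynamics reach $0$ within a time $o(\Delta)$, with conditional probability tending to one. By Lemmas~\ref{lem:reg} and~\ref{lem:step}, both transition laws are then within $o(1)$ of $P_\Delta(0,\cdot)$. These steps contribute $o(1)\sum_k\PP(\cZ_{t_k})=o(N\eps)$.

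Since $N\eps$ is bounded, a small $\delta$ gives \eqref{eq:dom} with $\mathfrak e_k=(\mathfrak p_k-C_\delta\mathfrak q_k)^+$.
\end{proof}

\end{document}
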